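# Scheduling over Scenarios on Two Machines: A Direct Proof of Factor-Two Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling over scenarios, jobs are assigned to machines once, and the assignment is evaluated on each of an explicit list of job subsets. Feuerstein et al. showed that, on two machines with unit jobs, it is NP-hard to approximate the maximum makespan within $2-\varepsilon$, for every fixed $\varepsilon>0$. They deduced this from a theorem on hypergraph discrepancy whose known proofs use either the PCP theorem or a combinatorial gap theorem. We give a short proof that uses neither. It is a single reduction from 3-SAT, analysed by counting. We also give a short deterministic proof of their $3/2$-approximation guarantee for the sum of the makespans on two machines.

## 1 Introduction

We study two-machine scheduling in which the assignment has to be fixed before it is known which jobs will be present. The possible sets of present jobs, called *scenarios*, are listed in the input. For example, take three unit jobs and let each pair of them be a scenario. Any one scenario can be scheduled with makespan 1, but every common assignment gives some scenario makespan 2.

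The model is due to Feuerstein, Marchetti-Spaccamela, Schalekamp, Sitters, van der Ster, Stougie and van Zuylen [6]. Their principal hardness result, Theorem 1 of [6], says that for the maximum makespan the trivial ratio 2 cannot be improved by any constant unless P = NP. They obtain it from the following theorem of Austrin, Guruswami and Håstad [2]. Given a $(2g+1)$-uniform hypergraph that has a 2-coloring of discrepancy 1, it is NP-hard to find a 2-coloring without a monochromatic edge.

The proof in [2] has two parts. One shows that a valid coloring of a long code depends on boundedly many coordinates. The other decodes these coordinates into a solution of Gap Label Cover, whose hardness rests on the PCP theorem and parallel repetition. Barto and Kozik [4] replaced the latter tools by their combinatorial gap theorem, the "baby PCP theorem"; see also the survey [9]. Theirs is the simplest earlier route known to us. Guruswami, Ren and Sandeep [8] gave another proof of a version of the gap theorem, by two successive inductions on list sizes, using variable sets of size $(2r)^{3r+2}$ for lists of size $r$.

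Our observation is that no gap theorem is needed. Such a theorem works with lists of partial assignments and assumes only that *some* member of one list extends to a member of the next. For the lists that occur here, *every* member extends. The lists therefore never shrink as variables are added. If the formula is unsatisfiable, three well-chosen variables always make a list grow, and this contradicts the bound on its size.

Several ingredients are borrowed, although we prove everything we use except the NP-hardness of 3-SAT [7]. Indexing objects by Boolean functions is the long code of Bellare, Goldreich and Sudan [5], and placing it on all bounded sets of variables follows [4]. Lemma 1 is the familiar behavior of essential coordinates under minors (see [3] for that framework). Lemma 2 and its variant in the appendix adapt the bound on relevant coordinates from [2]. The alternative behind Lemma 3, that either a variable takes two values or a solution can be read off, has a counterpart in [8, Lemma 18]. Our contribution is to combine it with Lemma 1, so that one counting step replaces the gap theorem.

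Formally, an instance consists of a set $J$ of jobs with processing times $p_j\ge 0$ and scenarios $S_1,\dots,S_k\subseteq J$. Write $p(S)=\sum_{j\in S}p_j$. A schedule is a partition $A,\bar A$ of $J$, and its makespan in scenario $S$ is $\max\{p(A\cap S),p(\bar A\cap S)\}$. As in [6], there are two problems.

- **MM2.** Find a schedule whose largest makespan over $S_1,\dots,S_k$ is minimum.
- **SM2.** Find a schedule whose total makespan over $S_1,\dots,S_k$ is minimum.

Section 2 contains the complete hardness proof for MM2. Section 3, which is independent of it, treats SM2. The appendix shows that a small change to the hardness proof recovers the exact gap of [2].

## 2 Minimizing Maximum Makespan

**Theorem 1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate MM2 with unit jobs within ratio $2-\varepsilon$. More precisely, fix an integer $g\ge2$. For instances with unit jobs and scenarios of size $2g$, it is NP-hard to distinguish optimum at most $g+1$ from optimum $2g$.*

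The first statement follows from the second by choosing $g$ with $2g/(g+1)>2-\varepsilon$. We prove the second, numbering the machines 0 and 1.

### 2.1 The Reduction

Let $\varphi$ be a 3-CNF formula with variable set $V$. Call $U\subseteq V$ *small* if $|U|\le 3g$. An assignment $a\in\{0,1\}^U$ is *admissible* if it satisfies every clause whose variables all lie in $U$.

A *test on* a small set $U$ is a function $f:\{0,1\}^V\to\{0,1\}$ whose value is determined by the variables in $U$. We may thus write $f(a)$ for $a\in\{0,1\}^U$. Note that the same function is also a test on every small superset of $U$.

A list $f_1,\dots,f_{2g}$ of tests, with repetitions allowed, is *balanced* if they are all tests on some small set $U$ such that
$$g-1\le f_1(a)+\dots+f_{2g}(a)\le g+1\qquad\text{for every admissible }a\in\{0,1\}^U .$$

The MM2 instance is as follows.

- **Jobs.** For each test, create $4g$ unit jobs, called its *copies*.
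- **Scenarios.** For each balanced list $f_1,\dots,f_{2g}$, take all sets of $2g$ distinct jobs $j_1,\dots,j_{2g}$ in which $j_i$ is a copy of $f_i$ for every $i$.

There are at most $(|V|+1)^{3g}$ small sets. Each contributes a number of jobs and scenarios bounded in terms of $g$, so the construction takes polynomial time.

If $\sigma$ satisfies $\varphi$, put all copies of each test $f$ on machine $f(\sigma)$. Every restriction of $\sigma$ is admissible, so every scenario has makespan at most $g+1$.

### 2.2 Unsatisfiable Formulas

Now let $\varphi$ be unsatisfiable, and suppose for a contradiction that some schedule has makespan less than $2g$ in every scenario. Color each test with the number of a machine that holds at least $2g$ of its copies. A monochromatic balanced list would give a scenario lying entirely on one machine. Hence
$$\text{no balanced list is monochromatic.}\tag{1}$$
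The list consisting of $f$ and $1-f$, each taken $g$ times, is balanced. Hence
$$f\text{ and }1-f\text{ have different colors, for every test }f.\tag{2}$$

**Definition 1.** Let $U$ be small. An assignment $a\in\{0,1\}^U$ is a *pivot of $U$* if there are two tests on $U$, of different colors, whose truth tables on $\{0,1\}^U$ differ only at $a$.

**Lemma 1.** *If $U\subseteq W$ are small, then every pivot of $U$ extends to a pivot of $W$.*

*Proof.* Let $f$ and $h$ witness that $a$ is a pivot of $U$. As tests on $W$, they differ only at extensions of $a$. Turn $f$ into $h$ by changing these entries of the truth table one at a time. Some step changes the color, and the entry changed in that step is a pivot of $W$. ∎

**Lemma 2.** *Every small set $U$ has fewer than $g$ pivots, and all of them are admissible.*

*Proof.* Let $a$ be a pivot of $U$, witnessed by $f$ of color 0 and $h$ of color 1. By (2), both tests of the pair $(f,1-h)$ have color 0. Their sum is 0 or 2 at $a$, and is 1 everywhere else on $\{0,1\}^U$.

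If $U$ has $g$ distinct pivots, concatenate their pairs. The resulting list has sum $g\pm1$ at these pivots and sum $g$ elsewhere. If $U$ has an inadmissible pivot, repeat its pair $g$ times. The resulting list has sum $g$ at every admissible assignment. In both cases we have a balanced list of color 0, contrary to (1). ∎

**Lemma 3.** *If $|U|\le 3g-3$ and $U$ has a pivot, then some $W\supseteq U$ with $|W|\le|U|+3$ has more pivots than $U$.*

*Proof.* Fix a pivot $a$ of $U$. For each variable $x\in V$, use Lemma 1 to extend $a$ to a pivot $a_x$ of $U\cup\{x\}$, and put $\sigma(x)=a_x(x)$. Since $\varphi$ is unsatisfiable, $\sigma$ violates some clause $C$. Let $W$ be $U$ together with the variables of $C$.

Extend $a$ to a pivot $b$ of $W$. By Lemma 2, $b$ satisfies $C$, so $b(x)\ne\sigma(x)$ for some variable $x$ of $C$. Now extend $a_x$ to a pivot $b'$ of $W$. Then $b'(x)=\sigma(x)\neq b(x)$, so $b$ and $b'$ are distinct extensions of $a$.

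Every other pivot of $U$ also extends to a pivot of $W$, and distinct assignments to $U$ have distinct extensions. Thus $W$ has more pivots than $U$. ∎

*Proof of Theorem 1.* By (2), the constant tests 0 and 1 have different colors, so the empty assignment is a pivot of $\emptyset$. Applying Lemma 3 $g-1$ times gives a set of at most $3(g-1)$ variables with at least $g$ pivots. This contradicts Lemma 2. So the optimum is $2g$ when $\varphi$ is unsatisfiable, and we saw that it is at most $g+1$ when $\varphi$ is satisfiable. ∎

Scenarios of odd size give the sharper gap of [2]. The few changes needed are in the appendix.

**Theorem 2 ([2]).** *Fix an integer $g\ge1$. For MM2 with unit jobs and scenarios of size $2g+1$, it is NP-hard to distinguish optimum $g+1$ from optimum $2g+1$.*

## 3 Minimizing Sum of Makespans

For SM2, Feuerstein et al. [6] prove that a uniformly random schedule is a $3/2$-approximation in expectation, and their 2014 version asks for a derandomization. We keep their idea of splitting each scenario according to its own best schedule. One inequality then shows that pairwise independence suffices, so a standard small sample space applies (see, e.g., [1]).

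**Theorem 3.** *SM2, with arbitrary nonnegative processing times and arbitrary scenario sizes, has a deterministic polynomial-time $3/2$-approximation algorithm.*

*Proof.* Encode a schedule by signs $s_j\in\{-1,1\}$. Consider any distribution on schedules with $\mathbb E[s_is_j]=0$ for all $i\ne j$.

Fix a scenario $S$. Let $B,\bar B$ be an optimal partition of $S$ alone, with makespan $M$. We may assume $M>0$. Put $u=\sum_{j\in B}s_jp_j$ and $v=\sum_{j\in\bar B}s_jp_j$, so that $|u|,|v|\le M$ and $\mathbb E[uv]=0$. Expanding $(M-u)(M-v)\ge0$ and $(M+u)(M+v)\ge0$ gives
$$M\,|u+v|\le M^2+uv .$$
Hence $\mathbb E|u+v|\le M$. The makespan in $S$ is $\frac12(p(S)+|u+v|)$, and $p(S)\le2M$, so its expectation is at most $\frac32M$. Every schedule has makespan at least $M$ in $S$. Summing over the scenarios, the expected objective value is at most $\frac32$ times the optimum.

Now give the jobs distinct labels $w_j\in\{0,1\}^\ell$, where $\ell=\lceil\log_2|J|\rceil$. For uniform $z\in\{0,1\}^\ell$, the signs $s_j=(-1)^{z\cdot w_j}$ satisfy $\mathbb E[s_is_j]=0$ for $i\neq j$. The algorithm tries all $2^\ell<2|J|$ values of $z$ and returns the best schedule. ∎

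## 4 Epilogue

The factor-two hardness of MM2 comes down to one count. The number of pivots is bounded, yet an unsatisfiable formula always lets it increase. The argument depends on the fact that every pivot extends, and it does not reprove the gap theorem of [4], whose hypothesis is weaker.

We end with a question about size. Our reduction uses every Boolean function on up to $3g$ variables, so it is doubly exponential in $g$. Can a much smaller family of tests support the same proof? This would show how fast $\varepsilon$ may tend to zero with the input size under a reduction of this kind.

## References

1. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.
2. P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-SAT is NP-hard. *SIAM J. Comput.* 46, 2017. Preliminary version: ECCC TR13-159.
3. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68, 2021. arXiv:1811.00970.
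4. L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022. arXiv:2107.09423.
5. M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27, 1998.
6. E. Feuerstein, A. Marchetti-Spaccamela, F. Schalekamp, R. Sitters, S. van der Ster, L. Stougie, A. van Zuylen. Scheduling over scenarios on two machines. arXiv:1404.4766, 2014. Journal version: Minimizing worst-case and average-case makespan over scenarios, *J. Scheduling* 20, 545–555, 2017. Our references are to the 2014 version.
7. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
8. V. Guruswami, X. Ren, S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. arXiv:2310.16344.
9. A. Krokhin, J. Opršal. An invitation to the promise constraint satisfaction problem. arXiv:2208.13538, 2022.

## A Deferred Proofs

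*Proof of Theorem 2.* Modify the reduction as follows. Small sets have size at most $6g$, and each test has $4g+2$ copies. Lists and scenarios have $2g+1$ members. A list is balanced if its sum lies in $\{g,g+1\}$ at every admissible assignment. As before, a satisfying assignment gives a schedule of value $g+1$, which is the least possible.

Suppose that $\varphi$ is unsatisfiable and that some schedule has value less than $2g+1$. Color each test by a machine holding at least $2g+1$ of its copies. Then (1) holds. So does (2), by the list containing $f$ exactly $g+1$ times and $1-f$ exactly $g$ times. Lemma 1 is unchanged.

In place of Lemma 2, we show that every small set $U$ has fewer than $2g$ pivots, all admissible. Each pivot again has a pair of tests of color 0, whose sum is 0 or 2 at the pivot and 1 elsewhere. If a pivot is inadmissible, take its pair $g$ times and add the constant test of color 0. This list is balanced, contrary to (1).

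Suppose next that $a_1,\dots,a_{2g}$ are distinct pivots of $U$. Say that a test $t$ on $U$ *corrects* $a_i$ if either the pair of $a_i$ has sum 2 at $a_i$ and $t(a_i)=0$, or it has sum 0 there and $t(a_i)=1$. Choose $t$ to correct $a_1,\dots,a_g$ and none of $a_{g+1},\dots,a_{2g}$. Then $1-t$ corrects $a_{g+1},\dots,a_{2g}$.

By (2), one of $t$ and $1-t$ has color 0. Take that test together with the pairs of the $g$ pivots it corrects. At each of those pivots the list has sum $(g-1)+2+0$ or $(g-1)+0+1$. Elsewhere its sum is $g$ or $g+1$. It is therefore a balanced list of color 0, contrary to (1).

The proof of Lemma 3 now applies whenever $|U|\le 6g-3$. Starting from $\emptyset$ and using it $2g-1$ times gives a small set with at least $2g$ pivots, a contradiction. ∎
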